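# Cooperative Data Exchange for a Secret Key without the Linearity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Courtade and Halford determined how many public transmissions a linear protocol needs to generate $\tau$ perfect secret keys from shared packets. We study their one-shot, deterministic model with arbitrary encoding functions. For packets in $\mathbb F_{p^k}$, we determine the minimum number of transmissions exactly, for every prime $p$ and every $k$ above a threshold depending only on the network and $\tau$. The answer is a periodic function of $k$, and it can exceed the optimal asymptotic rate by a factor of $3/2$ for arbitrarily long packets. The converse holds over every field and uses a $p$-adic valuation.

For a single key, we prove three further results. The unrestricted minimum is NP-hard to approximate within some constant factor greater than one. Over every sufficiently large field, there is a network on which nonlinear protocols beat all vector-linear ones, as Courtade and Halford conjectured. Finally, for connected networks and fields with more elements than there are clients, the minimum plus one is within a factor of 20 of the fractional edge cover number of the network.

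## I. Introduction

This paper concerns a group of clients who hold overlapping sets of random packets and wish to agree on a secret key (SK) by broadcasting packets in public. We ask how many broadcasts are needed when the encoding functions are unrestricted.

Csiszár and Narayan [2] related SK generation to communication for omniscience in the asymptotic setting. The packet version of the omniscience problem is the cooperative data exchange problem of El Rouayheb *et al.* [3], and Courtade and Wesel [4] found how many keys it can yield. Courtade and Halford [1] then asked for the fewest transmissions. For linear protocols, they expressed this number through hypergraph connectivity and showed that computing it is NP-hard. They also showed that splitting packets can help, conjectured that the resulting vector-linear protocols are themselves suboptimal, and left the unrestricted minimum as an open problem.

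The closest later work is that of Chan [7], who solved the asymptotic version of the problem. There, the clients observe many independent copies of their packets, and vanishing error and leakage are allowed. The optimal total rate is the value of a linear program that can be solved in polynomial time. It is attained by discarding part of each packet and communicating for omniscience on the rest, as proposed in [5], [6]. Chan's rate is a lower bound in the model of [1], but we will see that it is not the answer, even after rounding.

In the one-shot setting, Chan *et al.* [8] extended the linear theory of [1] to maximum-length keys for finite linear sources, still assuming linear discussion. Mukherjee *et al.* [9] recently gave explicit capacity-achieving perfect keys for special hypergraphs. In network coding, Rasala Lehman and Lehman [10] constructed instances that are solvable only when the alphabet size is a perfect power. We find a similar effect in SK generation and characterize it for every network, once packets are long enough.

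### Our Contributions

Our main result, Theorem 2, removes the linearity assumption from the characterization in [1] for all sufficiently long packets. We attach a polytope to each allocation of transmissions among the clients. Over $\mathbb F_{p^k}$ with $k$ large, the allocation suffices if and only if the polytope is nonempty and its affine hull contains a point with coordinates in $\frac1k\mathbb Z$. Nonemptiness is an entropy condition in the spirit of [7]. The new point is that the arithmetic condition binds every protocol, linear or not.

For a single key, we also extend the hardness theorem of [1] to unrestricted protocols, prove the conjecture of [1] over every sufficiently large field, and determine the unrestricted minimum up to a constant factor over every field allowed in [1].

Section II fixes the model. Section III proves the exact characterization, Section IV contains the single-key results, and Section V lists what remains open.

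## II. System Model and Preliminaries

We write $[m]=\{1,\dots,m\}$. For a real vector $x$ and an index set $\mathcal F$, we put $x(\mathcal F)=\sum_{e\in\mathcal F}x_e$. A bar denotes the complement of an index set. Throughout, $\mathbb F$ is the field with $q=p^k$ elements, where $p$ is prime. We call $k$ the *packet length*. Entropies are taken to base $q$.

### A. System Model

We use the model of [1]. There are $n\ge2$ clients $c_1,\dots,c_n$, and $q>n$. The messages $X=(X_1,\dots,X_m)$ are independent and uniform on $\mathbb F$. Client $c_j$ holds $X_{\mathcal I_j}=(X_e:e\in\mathcal I_j)$, where $\bigcup_j\mathcal I_j=[m]$. For $\mathcal S\subseteq[n]$, let $\mathcal I_{\mathcal S}=\bigcup_{j\in\mathcal S}\mathcal I_j$.

The hypergraph $\mathcal H$ of the family $\{\mathcal I_j\}$ has the clients as vertices. It has one edge for each message, consisting of the clients who hold that message.

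### B. Protocols for Secret Keys

A protocol with $t$ transmissions has a fixed schedule $(i_1,\dots,i_t)$. In round $s$, client $c_{i_s}$ broadcasts $T_s\in\mathbb F$, a deterministic function of its messages and of $T^{s-1}=(T_1,\dots,T_{s-1})$. The *profile* of the protocol is the vector $a\in\mathbb Z_{\ge0}^n$ in which $a_j$ counts the rounds of $c_j$.

The protocol *generates $\tau$ SKs*, for an integer $\tau\ge1$, if there is a random variable $K$ such that:

1. $K$ is a function of $(X_{\mathcal I_j},T)$ for every $j$, where $T=T^t$;
2. $K$ is uniform on $\mathbb F^\tau$;
3. $K$ is independent of $T$.

A protocol is *linear* if its encoding functions are $\mathbb F$-linear, and *vector-linear* if they are $\mathbb F_p$-linear. The second class includes all schemes that split packets and code linearly over a subfield.

For a given family, let $\mathsf S_q^{(\tau)}\le \mathsf S_{\mathrm V,q}^{(\tau)}\le\mathsf S_{\mathrm L}^{(\tau)}$ be the fewest transmissions with which an arbitrary, vector-linear or linear protocol generates $\tau$ SKs. A minimum over the empty set is $\infty$. We omit the superscript when $\tau=1$.

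### C. The Linear Optimum

Let $\varrho_\tau(\mathcal H)$ be the least size of an edge set $\mathcal E'$ such that every partition $\mathscr P$ of the clients satisfies

$$\sum_{e\in\mathcal E'}\big(\#\{\text{parts of }\mathscr P\text{ met by }e\}-1\big)\ge\tau(|\mathscr P|-1).$$

In particular, $\varrho_1(\mathcal H)$ is the least number of edges that connect all clients.

**Theorem 1** ([1]). *We have $\mathsf S_{\mathrm L}^{(\tau)}=\varrho_\tau(\mathcal H)-\tau$. Computing $\mathsf S_{\mathrm L}$ is NP-hard.*

## III. Generating Secret Keys from Long Packets

In this section we determine $\mathsf S_q^{(\tau)}$ for all large $k$. Fix $\{\mathcal I_j\}$ and $\tau$. For $a\in\mathbb Z_{\ge0}^n$, let $\mathcal Q(a)$ be the set of $(x,r)\in\mathbb R^m\times\mathbb R^n$ satisfying

$$0\le x_e\le1\quad(e\in[m]),\qquad r_j\le a_j\quad(j\in[n]),\tag{1}$$

$$x(\mathcal I_{\mathcal S})\ge\tau+r(\mathcal S)\qquad(\emptyset\ne\mathcal S\subseteq[n]),\tag{2}$$

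$$x([m])=\tau+r([n]).\tag{3}$$

One may think of $x_e$ as the fraction of message $e$ that is used, and of $r_j$ as the amount sent by $c_j$. Minimizing $r([n])$ without the constraints $r_j\le a_j$ gives Chan's asymptotic rate [7, Corollary 2].

Subtracting (2) from (3) yields

$$r(\bar{\mathcal S})\ge x([m]\setminus\mathcal I_{\mathcal S})\qquad(\mathcal S\ne\emptyset).\tag{4}$$

Hence $0\le r_j\le m$ on $\mathcal Q(a)$. Replacing $a_j$ by $\min\{a_j,m\}$ therefore leaves $\mathcal Q(a)$ unchanged, so only finitely many polytopes occur.

Suppose $\mathcal Q(a)\neq\emptyset$. Call a constraint among (1)–(3) *rigid* if it holds with equality on all of $\mathcal Q(a)$. The rigid constraints, written as equations, form an integer system $Mz=\beta$ whose solution set is the affine hull of $\mathcal Q(a)$ [12, Section 8.2]. This hull meets $\frac1h\mathbb Z^{m+n}$ exactly when $h\beta\in M\mathbb Z^{m+n}$. The integers $h$ with the latter property form an ideal, which is nonzero because the system has a rational solution.

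**Definition 1.** The *period* $D(a)$ of a nonempty $\mathcal Q(a)$ is the positive generator of this ideal. Thus the affine hull of $\mathcal Q(a)$ meets $\frac1h\mathbb Z^{m+n}$ if and only if $D(a)\mid h$.

**Theorem 2.** *Define*

$$\Phi^{(\tau)}(k)=\min\big\{a([n]) : a\in\mathbb Z_{\ge0}^n,\ \mathcal Q(a)\ne\emptyset,\ D(a)\mid k\big\}.$$

*Then $\mathsf S_q^{(\tau)}\ge\Phi^{(\tau)}(k)$ for every $q=p^k$. Moreover, there is a $k_0$, depending only on $\{\mathcal I_j\}$ and $\tau$, such that for every prime $p$ and every $k\ge k_0$,*

$$\mathsf S_q^{(\tau)}=\mathsf S_{\mathrm V,q}^{(\tau)}=\Phi^{(\tau)}(k).$$

In particular, for $k\ge k_0$ the optimum does not depend on the characteristic and is periodic in $k$. Example 2 below shows that every period $d\ge2$ occurs.

### A. Proof of Theorem 2

We first extract points of $\mathcal Q(a)$ from a protocol. This step is a one-shot form of the entropy converse in [7]. We will need the exact slack in (2), and the freedom to reorder the messages.

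Consider a protocol with profile $a$ that generates $\tau$ SKs, and put $Y=(K,T)$. Given a total order $\prec$ on $[m]$, let $X_{\prec e}$ denote the messages preceding $e$, and define

$$x_e^{\prec}=1-H(X_e\mid Y,X_{\prec e}),\qquad r_j=\sum_{s:\,i_s=j}H(T_s\mid T^{s-1}).\tag{5}$$

**Lemma 1.** *For every order $\prec$, we have $(x^\prec,r)\in\mathcal Q(a)$. If $\mathcal S\neq\emptyset$ and the elements of $\mathcal F=\mathcal I_{\mathcal S}$ come last in $\prec$, then*

$$x^\prec(\mathcal F)-\tau-r(\mathcal S)=I(X_{\mathcal F};X_{\bar{\mathcal F}}\mid Y)+\sum_{s:\,i_s\notin\mathcal S}I(X_{\mathcal F};T_s\mid T^{s-1}).\tag{6}$$

*Proof.* The bounds (1) are immediate. Since $Y$ is a function of $X$,

$$x^\prec([m])=m-H(X\mid Y)=H(Y)=\tau+H(T),$$

which is (3). For any order and $\mathcal F=\mathcal I_{\mathcal S}$, we have

$$x^\prec(\mathcal F)\ge|\mathcal F|-H(X_{\mathcal F}\mid Y)\tag{7}$$

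$$=I(X_{\mathcal F};T)+\tau\tag{8}$$

$$=\tau+r(\mathcal S)+\sum_{s:\,i_s\notin\mathcal S}I(X_{\mathcal F};T_s\mid T^{s-1}).\tag{9}$$

These steps hold for the following reasons.

- For (7), drop the messages outside $\mathcal F$ from the conditioning in (5).
- For (8), note that $K$ is a function of $(X_{\mathcal F},T)$, so $I(X_{\mathcal F};K\mid T)=H(K\mid T)=\tau$.
- For (9), apply the chain rule. When $i_s\in\mathcal S$, the symbol $T_s$ is a function of $(X_{\mathcal F},T^{s-1})$.

This proves (2). If $\mathcal F$ comes last, then $x^\prec(\mathcal F)=|\mathcal F|-H(X_{\mathcal F}\mid Y,X_{\bar{\mathcal F}})$. The slack in (7) is then $I(X_{\mathcal F};X_{\bar{\mathcal F}}\mid Y)$, which gives (6). ∎

The entropies in (5) need not be rational, so Lemma 1 does not by itself constrain $k$. The next lemma turns each rigid constraint into an exact multiplicative identity between rational probabilities. We can then apply a $p$-adic valuation in place of the logarithm.

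**Lemma 2.** *If a protocol with profile $a$ generates $\tau$ SKs over $\mathbb F_{p^k}$, then $\mathcal Q(a)\ne\emptyset$ and $D(a)\mid k$.*

*Proof.* Nonemptiness follows from Lemma 1. Fix a value $y=(\kappa,\omega_1,\dots,\omega_t)$ of $Y$ with positive probability. Let $\mathcal A\subseteq\mathbb F^m$ be the set of inputs that produce $y$, and let $\mathcal A_{\mathcal F}$ be its projection onto the coordinates in $\mathcal F$. Define the positive rational numbers

$$\mu(\mathcal F)=\frac{|\mathcal A_{\mathcal F}|}{q^{|\mathcal F|}},\qquad \pi_j=\prod_{s:\,i_s=j}\Pr(T_s=\omega_s\mid T^{s-1}=\omega^{s-1}).$$

Since $K$ is uniform and independent of $T$,

$$\Pr(Y=y)=q^{-\tau}\prod_{j\in[n]}\pi_j.\tag{10}$$

Say that $\mathcal F$ *splits* if $\mathcal A=\mathcal A_{\mathcal F}\times\mathcal A_{\bar{\mathcal F}}$. Equivalently, for all $u,v\in\mathcal A$, the vector $(u_{\mathcal F},v_{\bar{\mathcal F}})$ lies in $\mathcal A$. Splitting sets are closed under complements. They are also closed under intersections. Indeed, if $\mathcal F$ and $\mathcal G$ split and $w=(u_{\mathcal F},v_{\bar{\mathcal F}})$, then $(w_{\mathcal G},v_{\bar{\mathcal G}})\in\mathcal A$ agrees with $u$ on $\mathcal F\cap\mathcal G$ and with $v$ elsewhere.

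The splitting sets thus form a Boolean algebra. Its atoms partition $[m]$, and $\mathcal A$ is the product of its projections onto the atoms. Consequently, if $\mathcal F$ splits, then $\mu(\mathcal F)$ is the product of $\mu(\mathcal B)$ over the atoms $\mathcal B\subseteq\mathcal F$.

For a positive rational $\alpha$, let $v_p(\alpha)\in\mathbb Z$ be the exponent of $p$ in $\alpha$, and set $\nu(\alpha)=-v_p(\alpha)/k$. The map $\nu$ sends products to sums, and $\nu(1/q)=1$. Define $(\tilde x,\tilde r)\in\frac1k\mathbb Z^{m+n}$ as follows. Put $\tilde r_j=\nu(\pi_j)$. In each atom $\mathcal B$, give one coordinate of $\tilde x$ the value $\nu(\mu(\mathcal B))$ and the others the value zero. Then

$$\tilde x(\mathcal F)=\nu(\mu(\mathcal F))\quad\text{whenever }\mathcal F\text{ splits}.\tag{11}$$

We claim that $(\tilde x,\tilde r)$ satisfies every rigid constraint with equality. By Lemma 1, a rigid constraint is tight at $(x^\prec,r)$ for every order, so we may choose a different order for each constraint.

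*Case 1: $x_e\le1$ is rigid.* Placing $e$ first gives $H(X_e\mid Y)=0$. Hence $\{e\}$ splits and $\mu(\{e\})=1/q$, so $\tilde x_e=1$.

*Case 2: $x_e\ge0$ is rigid.* Placing $e$ last shows that $X_e$ is uniform given $Y$ and all other messages. Hence $\{e\}$ splits and $\mu(\{e\})=1$, so $\tilde x_e=0$.

*Case 3: $r_j\le a_j$ is rigid.* Each transmission of $c_j$ has conditional entropy one, so it is uniform given every past of positive probability. Hence $\pi_j=q^{-a_j}$ and $\tilde r_j=a_j$.

*Case 4: (2) is rigid for $\mathcal S$.* This includes (3), with $\mathcal S=[n]$. Put $\mathcal F=\mathcal I_{\mathcal S}$ and place it last. All terms on the right of (6) vanish. The vanishing of the first shows that $\mathcal F$ splits.

Now fix $u\in\mathcal A_{\mathcal F}$ and condition on $X_{\mathcal F}=u$ and $T^{s-1}=\omega^{s-1}$. This event has positive probability, because $u$ extends to an element of $\mathcal A$. If $i_s\in\mathcal S$, then $T_s$ is determined and equals $\omega_s$. If $i_s\notin\mathcal S$, then by (6) the conditional probability that $T_s=\omega_s$ equals $\Pr(T_s=\omega_s\mid T^{s-1}=\omega^{s-1})$. Finally, $X_{\mathcal F}=u$ and $T=\omega$ force $K=\kappa$. Therefore

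$$\Pr(Y=y\mid X_{\mathcal F}=u)=\prod_{j\notin\mathcal S}\pi_j\qquad(u\in\mathcal A_{\mathcal F}).$$

It follows that $\Pr(Y=y)=\mu(\mathcal F)\prod_{j\notin\mathcal S}\pi_j$. Comparing with (10), we obtain

$$\mu(\mathcal F)=q^{-\tau}\prod_{j\in\mathcal S}\pi_j.$$

Applying $\nu$ and using (11) gives $\tilde x(\mathcal F)=\tau+\tilde r(\mathcal S)$.

Thus $(\tilde x,\tilde r)$ lies in the affine hull of $\mathcal Q(a)$, and $D(a)\mid k$. ∎

The point just constructed may violate the constraints that are not rigid. For long packets, this does not matter.

**Lemma 3.** *If $\mathcal Q(a)\ne\emptyset$, then $\mathcal Q(a)$ meets $\frac1h\mathbb Z^{m+n}$ for all sufficiently large multiples $h$ of $D(a)$.*

*Proof.* Choose $z^*$ in the relative interior of $\mathcal Q(a)$ and $z_0\in\frac1{D(a)}\mathbb Z^{m+n}$ in its affine hull. Choose a basis $\{w_i\}$ of the real kernel of $M$ consisting of integer vectors. Write $z^*=z_0+\sum_i\lambda_iw_i$, and round each $\lambda_i$ to a nearest multiple of $1/h$. The resulting point lies in the affine hull and in $\frac1h\mathbb Z^{m+n}$. It tends to $z^*$ as $h$ grows, so it eventually lies in $\mathcal Q(a)$. ∎

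The next lemma is the discarding scheme of [1], [5], [6], combined with linear coding for omniscience [4]. We include a proof because we need control of each client's transmissions.

**Lemma 4.** *Let $(x,r)\in\mathcal Q(a)\cap\frac1h\mathbb Z^{m+n}$, and let $\mathbb K$ be a finite field with $|\mathbb K|>n$. Suppose the messages are independent and uniform on $\mathbb K^h$. Then the clients can agree on a key that is uniform on $\mathbb K^{h\tau}$ and independent of the transmissions, with $c_j$ sending $hr_j$ linear combinations of its symbols over $\mathbb K$.*

*Proof.* Retain $hx_e$ symbols of message $e$. Form a matrix with one column for each retained symbol and $hr_j$ rows for each client $c_j$. An entry is a distinct indeterminate if the client of that row holds the symbol of that column, and is zero otherwise.

Fix a client $c_i$ and a set $\mathcal D$ of retained symbols that it lacks. Let $\mathcal S$ index the clients holding no symbol of $\mathcal D$. Since $i\in\mathcal S$, (4) gives

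$$|\mathcal D|\le h\,x([m]\setminus\mathcal I_{\mathcal S})\le h\,r(\bar{\mathcal S}).$$

The right side counts the rows with a nonzero entry in some column of $\mathcal D$. By Hall's theorem, the columns that $c_i$ lacks can be matched to distinct rows. Some minor using exactly these columns is therefore a nonzero multilinear polynomial.

The product of these $n$ minors has degree at most $n<|\mathbb K|$ in each variable, so it is nonzero at some point over $\mathbb K$. With these coefficients, every client recovers all retained symbols. By (3), the matrix has $h\tau$ more columns than rows. Any $h\tau$ linear forms that are independent modulo its row space give the required key. ∎

*Proof of Theorem 2.* Lemma 2 gives the lower bound. For the upper bound, fix $a$ with $\mathcal Q(a)\ne\emptyset$, and fix $d$ with $2^d>n$. Since $d$ and $d+1$ are coprime, every sufficiently large multiple $k$ of $D(a)$ can be written as

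$$k=dh+(d+1)h',$$

where $h$ and $h'$ are multiples of $D(a)$ large enough for Lemma 3. The threshold for $k$ does not involve $p$.

As vector spaces over $\mathbb F_p$, we have $\mathbb F\cong(\mathbb F_{p^d})^h\times(\mathbb F_{p^{d+1}})^{h'}$. Split each message accordingly, and apply Lemma 4 to the two independent parts. Client $c_j$ sends at most $a_j(dh+(d+1)h')=a_jk$ symbols of $\mathbb F_p$, which fit into $a_j$ transmissions. The two keys together are uniform on $\mathbb F_p^{k\tau}\cong\mathbb F^\tau$ and independent of all transmissions. This is a vector-linear protocol with profile $a$.

Only finitely many polytopes $\mathcal Q(a)$ occur, so a single threshold $k_0$ serves for all of them. ∎

### B. Examples

**Example 1.** In [1], the benefit of packet splitting is illustrated with $\tau=1$ on seven clients. One client holds four messages, and the others hold the six pairs. A single transmission suffices when $q=16$.

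If $a([n])\le1$, then (2) and (3) give $x_e+x_{e'}\ge1$ for all pairs and $x([4])\le2$. Hence $x_e=1/2$ throughout $\mathcal Q(a)$. By Lemma 2, no protocol succeeds with one transmission unless $q$ is a perfect square.

The next example shows that the loss need not be confined to one transmission.

**Example 2.** Let $\tau=1$ and $d,g\ge2$. Take a message $X_0$ and $g$ disjoint sets $\mathcal E_1,\dots,\mathcal E_g$ of $2d$ further messages. Client group $\mathcal G_i$ consists of a hub, which holds $X_0$ and all of $\mathcal E_i$, and one client for each $d$-subset of $\mathcal E_i$. We claim that, for $k\ge k_0$,

$$\mathsf S_q=\begin{cases}2g,& d\mid k,\\ 3g,& d\nmid k.\end{cases}$$

By (4) and (2), every point of $\mathcal Q(a)$ satisfies

$$a(\mathcal G_i)\ge r(\mathcal G_i)\ge x(\mathcal E_i)\ge2.$$

If $a(\mathcal G_i)=2$, then every $d$-subset of $\mathcal E_i$ has weight exactly one. In that case $x_e=1/d$ on $\mathcal E_i$ throughout $\mathcal Q(a)$, so $d\mid D(a)$. This proves both lower bounds.

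For the upper bounds, consider the line of points with $x_0=1$, all other $x_e=\theta$, and $r_j$ equal to $2d\theta$ at hubs and zero elsewhere. If each hub is allotted two transmissions, the point $\theta=1/d$ lies in $\mathcal Q(a)$, so $D(a)\mid d$. If each is allotted three, the segment $1/d\le\theta\le3/(2d)$ lies in $\mathcal Q(a)$. The affine hull then contains the integer point $\theta=0$, so $D(a)=1$. The claim follows.

The same calculation shows that the asymptotic rate of [7] is $2g$. The one-shot optimum is thus $3/2$ times this rate for infinitely many packet lengths.

## IV. Generating a Single Secret Key over a Given Field

We now take $\tau=1$ and drop the assumption that packets are long relative to the network. The hardness result in Theorem 1 concerns linear protocols, while the asymptotic problem is solvable in polynomial time [7]. Our first result shows that the one-shot problem stays hard when linearity is dropped.

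**Theorem 3.** *There is a constant $\epsilon>0$ such that, given a family $\{\mathcal I_j\}$ and an integer $g$, it is NP-hard to distinguish the following cases:*

1. *$\mathsf S_q\le g$ for every $q$;*
2. *$\mathsf S_q>(1+\epsilon)g$ for every $q$.*

*In particular, computing $\mathsf S_q$ is NP-hard.*

By analogy with index coding [11], Courtade and Halford conjectured that vector-linear protocols can be strictly suboptimal [1, Remark 3]. Theorem 2 rules this out for a fixed network and long packets. The conjecture is nevertheless true, over every large field.

**Theorem 4.** *For every integer $g$ there is a $q_0$ such that, for every prime power $q\ge q_0$, some family with fewer than $q$ clients satisfies $\mathsf S_{\mathrm V,q}>\mathsf S_q+g$.*

Our last result locates $\mathsf S_q$ over every admissible field, including prime fields, where packets cannot be split linearly. Let

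$$\rho^*=\min\{x([m]):x\ge0,\ x(\mathcal I_j)\ge1\text{ for all }j\}$$

be the fractional edge cover number of $\mathcal H$.

**Theorem 5.** *If $\mathcal H$ is connected and $q>n$, then*

$$\rho^*\le\mathsf S_q+1\le20\rho^*\qquad\text{and}\qquad \mathsf S_{\mathrm L}+1\le2(1+\ln n)(\mathsf S_q+1).$$

*The logarithm is necessary. For each $d\ge2$, there is a family with $n=2^d-1$ such that $\mathsf S_{\mathrm L}\ge d-1$ and $\mathsf S_q\le38$ for every $q>n$.*

Thus $\mathsf S_q+1$ can be approximated within a constant factor in polynomial time. The same is not true of $\mathsf S_{\mathrm L}+1$ unless P = NP, by the set cover reduction in [1] and the inapproximability of set cover [14].

### A. Proof of Theorem 3

We use Petrank's gap version of three-dimensional matching [13]. For some constant $\gamma>0$, it is NP-hard to distinguish systems of triples on $3g$ points that contain $g$ disjoint triples from those in which every collection of disjoint triples has size less than $(1-\gamma)g$.

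Given triples $\mathcal T_1,\dots,\mathcal T_N$ on a set $\mathcal U$ of size $3g$, take messages $X_0,\dots,X_N$ and the following clients:

- a root, holding only $X_0$;
- for each $i\in[N]$, a client $v_i$ holding $X_0$ and $X_i$;
- for each $u\in\mathcal U$, a client $u$ holding those $X_i$ with $u\in\mathcal T_i$.

If there are $g$ disjoint triples, the corresponding clients $v_i$ broadcast $X_0+X_i$. This generates the key $X_0$ with $g$ transmissions over any field.

Conversely, consider any protocol that generates a SK with $g+\delta$ transmissions. Let $a$ be its profile, and take $(x,r)\in\mathcal Q(a)$ by Lemma 1. Constraint (2) at the root forces $x_0=1$ and $r_{\rm root}=0$. At $v_i$, it gives $r_{v_i}\le x_i$. By (3),

$$\sum_{i=1}^Nx_i=\sum_{i=1}^Nr_{v_i}+r(\mathcal U)\le g+\delta.\tag{12}$$

Summing (2) over the individual clients in $\mathcal U$ gives $3\sum_{i=1}^N x_i\ge3g+r(\mathcal U)$. Hence $\delta\ge0$ and $r(\mathcal U)\le3\delta$.

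Let $\mathcal J=\{i:a_{v_i}\ge1\}$, so that $|\mathcal J|\le g+\delta$. Since $r_{v_i}=0$ outside $\mathcal J$, (12) implies

$$\sum_{i\in[N]\setminus\mathcal J}x_i\le\sum_{i=1}^N(x_i-r_{v_i})=r(\mathcal U)\le3\delta.$$

A point not covered by the triples in $\mathcal J$ receives weight at least one from the other triples. There are thus at most $9\delta$ such points.

List the triples in $\mathcal J$ in any order, and let $h$ of them be disjoint from all their predecessors. Each remaining triple covers at most two new points, so $h+2|\mathcal J|\ge3g-9\delta$. We obtain $h\ge g-11\delta$ disjoint triples. In the second case of the matching problem, this forces $\delta>\gamma g/11$. The theorem follows with $\epsilon=\gamma/11$. ∎

### B. Proof of Theorem 4

Our nonlinear protocols encrypt a short share of the key with a whole message. They need perfect secrecy and a short ciphertext even when the size of the share alphabet does not divide $q$. A quantized one-time pad provides both. Related variants of the one-time pad appear in [15].

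**Lemma 5.** *Let $1\le\ell\le q$ and $w=\lfloor q/\ell\rfloor$. There is a function $E$ on $\{0,\dots,\ell-1\}\times\mathbb F$ such that:*

1. *$E(\cdot,z)$ is injective for each $z$;*
2. *for $Z$ uniform on $\mathbb F$, the law of $E(\sigma,Z)$ does not depend on $\sigma$;*
3. *$E$ takes at most $\ell+\lceil(\ell-1)/w\rceil\le2\ell-1$ values.*

*Proof.* Identify $\mathbb F$ with $\{0,\dots,q-1\}$ by any bijection, and set

$$E(\sigma,z)=\left\lfloor\frac{(z+w\sigma)\bmod q}{w}\right\rfloor.$$

Since $w\ell\le q$, distinct values of $\sigma$ give residues at cyclic distance at least $w$. This proves the first claim. The second holds because $(Z+w\sigma)\bmod q$ is uniform. For the third, $E$ takes $\lceil q/w\rceil$ values, and $q\le w\ell+\ell-1$. ∎

For vector-linear protocols, the conclusion of Lemma 2 can be strengthened from the affine hull to the polytope itself. The proof passes to a linear key, as in [8, Theorem 1].

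**Lemma 6.** *If a vector-linear protocol with profile $a$ generates a SK, then $\mathcal Q(a)$ meets $\frac1k\mathbb Z^{m+n}$.*

*Proof.* Write $T=AX$, where $A$ is $\mathbb F_p$-linear. Put $W_j=\{z\in\ker A:z_{\mathcal I_j}=0\}$ and $W=\sum_jW_j$. Two inputs look the same to $c_j$ exactly when their difference lies in $W_j$. As a function of $X$, the key is therefore invariant under translation by each $W_j$, and hence by $W$.

The key takes all $q$ values on $\ker A$, so $\dim_{\mathbb F_p}(\ker A/W)\ge k$. Choose an $\mathbb F_p$-linear map $B:\mathbb F^m\to\mathbb F$ that vanishes on $W$ and maps $\ker A$ onto $\mathbb F$. Every client can compute $BX$, and $BX$ is uniform given $T$.

Apply Lemma 1 with the key $BX$. Every entropy in (5) is now a difference of ranks over $\mathbb F_p$, divided by $k$. ∎

*Proof of Theorem 4.* Let $d\ge2$ be the least positive integer that does not divide $k$. Set

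$$y=q^{1/d},\qquad N=\lfloor y^{1/3}\rfloor.$$

If $d\ge3$, then $(d-1)(d-2)$ divides $k$. In all cases, therefore, $d\le\sqrt k+2$. Since $k\le\log_2q$, we have

$$\log_2y\ge\frac{\log_2q}{\sqrt{\log_2q}+2}.$$

Thus $N$ grows faster than any power of $\log q$, and $N/(dk)\to\infty$ as $q\to\infty$ through the prime powers. We assume from now on that $q$ is large.

Let $c_1$ hold messages $X_0,\dots,X_N$, and add one client for each $d$-subset of $\{X_1,\dots,X_N\}$. The number of clients is $\binom Nd+1\le q^{1/3}+1<q$.

Consider an optimal vector-linear protocol, and take the point $(x,r)$ supplied by Lemma 6. Any $d$ of $x_1,\dots,x_N$ sum to at least one, so at most $d-1$ of them are below $1/d$. For each of the others, $kx_e$ is an integer and $d\nmid k$, so $kx_e\ge(k+1)/d$. By (3),

$$\mathsf S_{\mathrm V,q}\ge(N-d+1)\frac{k+1}{dk}-1>\frac Nd+\frac N{dk}-3.\tag{13}$$

For the nonlinear protocol, we use the fact that $[y,y+y^{2/3}]$ contains a prime $\ell$ for all large $y$ [16]. Then $\ell^d\ge q$ and $N\le\ell\le2\sqrt q\le q$. Fix an injection from $\mathbb F$ into the polynomials of degree less than $d$ over $\mathbb F_\ell$.

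Let $K=X_0$, and let $\sigma_1,\dots,\sigma_N$ be the values of its polynomial at $N$ distinct points. Client $c_1$ announces the list $(E(\sigma_e,X_e))_{e\in[N]}$. Every other client decrypts $d$ values and interpolates to find $K$. Given $K$, the ciphertexts are independent and their laws do not depend on $K$. Hence $K$ is a SK.

It remains to count transmissions. In Lemma 5 we have $w\ge q/(2\ell)$, so $(\ell-1)/w\le8$. Each ciphertext therefore takes at most $\ell+8\le y(1+2y^{-1/3})$ values. The number of possible lists is at most

$$y^N\exp(2Ny^{-1/3})\le \exp(2)\,q^{N/d}\le q^{N/d+1}.$$

Sending the index of the list in base $q$ gives $\mathsf S_q<N/d+2$. Together with (13), this yields

$$\mathsf S_{\mathrm V,q}-\mathsf S_q>\frac N{dk}-5,$$

which tends to infinity. ∎

### C. Proof of Theorem 5

For an optimal protocol, the vector $x$ from Lemma 1 satisfies $x(\mathcal I_j)\ge1$ for all $j$ and $x([m])\le\mathsf S_q+1$. Hence $\rho^*\le\mathsf S_q+1$.

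For the upper bound, let $x$ be an optimal fractional cover, and note that $\rho^*\ge1$. We select a few hubs, let them agree on a key by a linear protocol, and have them deliver it to the other clients in short shares.

*Selecting hubs.* Initially, all messages are unclaimed. While some client holds unclaimed messages of total $x$-weight at least $1/2$, make it a hub and let it claim all of them. This produces $g$ hubs, with $1\le g\le2\rho^*$. At the end, every client holds claimed messages of total weight greater than $1/2$.

*Connecting hubs.* Call two clients adjacent if they share a message. This graph is connected, and every client is a hub or is adjacent to one. We use the standard argument for connecting a dominating set. Assign each hub to itself and each other client to an adjacent hub. Adjacent clients are then assigned to hubs at distance at most three. Hence the hubs can be joined by $g-1$ paths of length at most three.

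Choose a shared message for each step of these paths, and let $\mathcal F$ be the resulting set. If $g=1$, let $\mathcal F$ consist of any one message of the hub. In both cases, $|\mathcal F|-1\le3(g-1)$.

Order $\mathcal F$ so that each message after the first has a holder in common with an earlier one, and let $K$ be the first message. For each later $e\in\mathcal F$ in turn, such a holder already knows $K$ and broadcasts $X_e+K$, as in [1, Lemma 4]. After at most $3(g-1)$ transmissions, every client holding a message of $\mathcal F$ knows $K$. This includes all hubs.

*Choosing shares.* Label the elements of $\mathbb F$ by distinct vectors of $\mathbb F_2^b$, where $2^b<2q$. Make

$$N=\lceil4\rho^*\ln(2q^2)\rceil$$

independent draws. Each draw consists of a message $e$, chosen with probability $x_e/\rho^*$, and an independent uniform linear form $f$ on $\mathbb F_2^b$.

Fix a client and a nonzero $z\in\mathbb F_2^b$. Call a draw *good* for this pair if $e$ is a claimed message held by the client and $f(z)=1$. Each draw is good with probability at least $1/(4\rho^*)$. The probability that none is good is therefore at most $1/(2q^2)$. There are fewer than $n2^b<2q^2$ pairs, so some outcome has a good draw for every pair. Fix such an outcome as part of the protocol.

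Suppose message $e$ was drawn $b_e$ times. Its *share* is the list of values of the corresponding $b_e$ forms at the label of $K$. By construction, the shares of the claimed messages held by any one client determine $K$.

*Sending shares.* For each claimed $e\notin\mathcal F$, its hub encrypts its share with $X_e$, using Lemma 5. The share takes at most $\min\{q,2^{b_e}\}$ values. The ciphertext therefore takes at most $2^{b_e+1}-1\le3^{b_e}$ values. Each hub encodes its list of ciphertexts in base $q$, so this stage uses at most $g+N\log_q3$ transmissions.

A client holding no message of $\mathcal F$ can now decrypt the shares of all its claimed messages, and so recovers $K$. Each message other than $K$ is used as a pad at most once. Given $K$, the ciphertexts from both stages are therefore independent, with laws that do not depend on $K$. Hence $K$ is a SK.

Since $q\ge3$,

$$N\log_q3\le(8\ln3+4\ln2)\rho^*+1\le12\rho^*+1.$$

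The total number of transmissions is at most $3(g-1)+g+12\rho^*+1\le20\rho^*-2$. This proves $\mathsf S_q+1\le20\rho^*$.

*Comparing with linear protocols.* By Lovász's bound [17], the clients can be covered by $\rho\le(1+\ln n)\rho^*$ edges. These edges form at most $\rho$ components. Since $\mathcal H$ is connected, at most $\rho-1$ further edges join them. Theorem 1 now gives

$$\mathsf S_{\mathrm L}+1\le2\rho\le2(1+\ln n)(\mathsf S_q+1).$$

For the final assertion, we use a standard integrality gap instance for set cover [18, Chapter 13]. Index both clients and messages by the nonzero vectors of $\mathbb F_2^d$, and let client $u$ hold message $e$ when $\langle u,e\rangle=1$. Any two clients share a message, so $\mathcal H$ is connected.

The weights $x_e=2^{1-d}$ show that $\rho^*<2$, whence $\mathsf S_q\le38$. On the other hand, any set of fewer than $d$ messages is orthogonal to some nonzero $u$, and so misses a client. Thus $\varrho_1(\mathcal H)\ge d$ and $\mathsf S_{\mathrm L}\ge d-1$. ∎

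**Remark 1.** Over a prime field, vector-linear protocols are linear. Theorem 5 therefore shows that nonlinear protocols can beat vector-linear ones for a single key by a factor of order $\log n$, and that no larger order is possible over any field with $q>n$.

## V. Concluding Remarks

We have determined the number of transmissions that an unrestricted protocol needs to generate $\tau$ perfect secret keys in the model of [1], provided the packet length exceeds a threshold depending on the network and $\tau$. The answer combines a polyhedral condition with a divisibility condition on the packet length. For a single key, the optimum is NP-hard to compute but admits a constant-factor approximation, and over every sufficiently large field some network requires a protocol that is not vector-linear.

The exact value below the threshold remains open, notably for a fixed network over a large prime field. In that range we have the lower bound of Theorem 2 and, for one key, the estimate of Theorem 5. It also remains open whether private randomness can remove the divisibility condition, since the proof of Lemma 2 uses the fact that the protocol is deterministic.
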